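# Selecting predictors and factors in high-dimensional panel data models with strong factors: penalty thresholds and a limit law

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the panel information criterion of Ando and Bai (2018), which chooses the SCAD parameter and the number of factors in a panel regression with unit-specific slopes. We assume correct specification, independent errors, strong factors, a sparse eigenvalue condition on the pooled defactored predictors, a minimal signal strength, a cap on the fitted model size, and growth conditions that allow exponentially many predictors. With homoskedastic errors, a suitable factor penalty and a wide enough range of SCAD parameters, a constant charge $a$ per predictor selects the true model with limiting probability equal to the largest root of $\pi=1-e^{-a\pi/2}$. This limit does not depend on the design, the error law or the dimension, and it is positive exactly when $a>2$. For $a>2$ we find the limit law of the number of false inclusions in the whole panel. The factor penalty need only be a large constant times $1/\min\{N,T\}$. For i.i.d. Gaussian errors, any fixed multiple greater than one of $(N^{-1/2}+T^{-1/2})^2$ suffices.

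**Key words:** factor models, information criterion, heterogeneous coefficients, SCAD, Poisson approximation

## 1 Introduction

Large panels often offer many candidate predictors for each unit, and the units are exposed to common shocks that are not observed. The analyst must then choose the predictors and the number of shocks together. We consider the model

$$
y_i=X_i\beta_i+F_0\lambda_i+\varepsilon_i,\qquad i=1,\dots,N, \tag{1}
$$

where $y_i$ is $T\times1$, $X_i$ is $T\times m_i$, $\beta_i$ is sparse, and $F_0$ is a $T\times r$ matrix of latent factors. The predictors may be correlated with the factors and the loadings.

Ando and Bai (2018) estimate (1) with the SCAD penalty of Fan and Li (2001) and select the model by a panel information criterion (PIC). It has a weight $a_{NT}$ for predictors and a weight $h_{NT}$ for factors. Their Theorem 1 asserts consistency when $a_{NT}\to\infty$, $a_{NT}=o(\sqrt T)$, $h_{NT}\to0$ and $\min\{N,T\}h_{NT}\to\infty$, with $\max_i m_i$ growing much more slowly than $\sqrt T$. It does not say how small the weights may be, or how likely a given weight is to succeed.

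For cross-sectional regression of fixed dimension, Wang et al. (2007) and Zhang et al. (2010) show that BIC-type tuning of SCAD is consistent, while AIC-type tuning overfits with positive probability. With $p$ predictors and $p$ very large, the criteria of Chen and Chen (2008), Fan and Tang (2013) and Wang et al. (2013) charge at least a multiple of $\log p$ per predictor in the Gaussian model. For panels with interactive effects (Bai, 2009), Lu and Su (2016), Gao et al. (2025) and Rücker et al. (2025) study regularized estimation of slopes that are common to all units. Moon and Weidner (2015) analyze redundant factors with finitely many slopes. In pure factor models, the role of the largest noise eigenvalue is well understood (Onatski, 2010; Bai et al., 2018).

Our first contribution is to show that neither divergence condition is needed to find the factors and all relevant predictors. Under the assumptions of Section 2, any constant weight above 2, measured in units of the largest error variance, leaves only $O_p(1)$ false inclusions among all $N$ regressions. The number of predictors may be exponential in a small power of $T$.

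Our second and main contribution is the exact limit of the probability of correct selection under homoskedasticity, together with the limit law of the number of false inclusions. We know of no earlier result of this kind for SCAD tuning in high dimensions.

Several earlier ideas enter the argument. Shibata (1976) and Woodroofe (1982) describe AIC on a fixed nested list of models by the maximum of a random walk. Lockhart et al. (2014) find exponential limits for spacings of lasso knots, and Zou et al. (2007) show that a lasso predictor costs one degree of freedom. Our design condition adapts those of Zhang and Huang (2008) and Zhang (2010). We use Zaitsev's (1987) inequality in the manner of Cai et al. (2013).

Some of our assumptions are stronger than those of Ando and Bai. Remark 1 lists them, and Section 5 shows that two of them cannot simply be dropped.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\mathrm{sv}_l$ for the $l$-th largest singular value. The projector on a subspace $\mathcal W$ is $P_{\mathcal W}$, and $M_{\mathcal W}=I-P_{\mathcal W}$. The letters $c,C$ denote positive constants that may change, and $a\ll b$ means $a/b\to0$. Limits are taken as $N,T\to\infty$.

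Section 2 gives the assumptions and the procedure. Sections 3 and 4 state the results, Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendix.

## 2 High-dimensional panel data model

We condition on the predictors, factors and loadings. Let $S_i$ be the support of $\beta_i$, and let $\beta_{\min}$ be the smallest nonzero $|\beta_{ij}|$ (one if there is none). Put $m=\max_i m_i$ and $\ell=\lceil\log(NTm)\rceil$. The analyst fixes a constant $k_{\max}\ge r$ and a cap $K$ with $K-\max_i|S_i|\to\infty$. Put $K^*=K\ell^3$.

Let $U$ be an orthonormal basis of the span of $F_0$, and write

$$
X_i/\sqrt T=U\Gamma_i+V_i,\qquad U'V_i=0 .
$$

A subscript $j$ or $A$ selects columns. Let $L_0$ and $E$ be the $T\times N$ matrices with columns $F_0\lambda_i$ and $\varepsilon_i$. Let $\gamma>2$ be the fixed SCAD shape parameter, and put $\zeta=1/\{2(\gamma-1)\}$.

### 2.1 Assumptions

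**Assumption A1: Common factors.** The matrix $L_0$ has $r$ nonzero singular values, all in $[c\sqrt{NT},C\sqrt{NT}]$.

**Assumption A2: Error terms.** The $\varepsilon_{it}$ are independent with mean zero and variance $\sigma_i^2\in[c,\bar\sigma^2]$, where $\bar\sigma^2$ is a constant. For some $q\ge4$, $\mathbb E|\varepsilon_{it}|^q\le C$.

**Assumption A3: Predictors.** For some $J\le T$, every set of at most $J$ columns of $(V_1,\dots,V_N)$ has Gram eigenvalues in $[c,C]$. If the columns belong to one unit, the eigenvalues are at least a constant $\kappa>\zeta$.

**Assumption A4: Growth of the panel.** Let $g\ge1$ bound every $\|F_0\lambda_i\|/\sqrt T$ and every $\|\Gamma_{iA}\|_{op}$ with $|A|\le K^*$. Let $\nu^2$ be the largest diagonal entry of the projectors on the spans of the $V_{i,S_i\cup\{j\}}$. With $\theta^2=1/N+K^*/J$,

$$
g^2\theta^2\sqrt{T\ell}\to0,\qquad \nu\,(NT)^{1/q}\,\ell^{5/2}\to0 .
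$$

Let $G_i$ be the Gram matrix of the irrelevant columns of $V_i$ after its relevant columns have been projected out. Call distinct $j,j'$ in unit $i$ *neighbors* if $|G_{i,jj'}|>1/K^*$. Let $\mu$ be the largest number of neighbors of a predictor.

**Assumption A5: Regularization parameter.** The candidate set $\Omega$ satisfies $\inf_{\tau\in\Omega}T\tau^2/\log(2+\mu)\to\infty$. It contains some $\tau_0$ with

$$
\ell\ll T\tau_0^2\ll\bar a:=\min\{T\beta_{\min}^2,\ (N+T)/(K\ell^2)\}.
$$

**Remark 1** Since $\mu\le m$, the first part of A5 is weaker than Ando and Bai's condition $T\tau^2/m\to\infty$. A value $\tau_0$ exists as soon as $\beta_{\min}\gg\sqrt{\ell/T}$, and it need not be known. In other respects we ask for more than they do.

- A3 excludes predictors shared by several units, and requires the least-squares curvature to exceed the concavity of SCAD.
- A4 bounds $N$ from above and restricts leverages and loadings.
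- A4 strengthens their condition $\sqrt T/N\to0$ by the factor $g^2\sqrt\ell$.

### 2.2 Estimation procedure

For $0\le k\le k_{\max}$ and $\tau\in\Omega$, minimize

$$
\sum_i\|y_i-X_i\beta_i-F\lambda_i\|^2+T\sum_{i,j}p_{\tau,\gamma}(|\beta_{ij}|) \tag{2}
$$

over $T\times k$ matrices $F$ with $F'F/T=I$, over loadings, and over slopes with at most $K$ nonzero entries per unit. Here $p_{\tau,\gamma}(0)=0$ and $p'_{\tau,\gamma}(b)=\min\{\tau,(\gamma\tau-b)_+/(\gamma-1)\}$.

The fit is *retained* if a minimizer exists and each unit has fewer than $K$ nonzero slopes. With RSS denoting the first term of (2) at the fit,

$$
\mathrm{PIC}(k,\tau)=\frac{\mathrm{RSS}}{NT}+\frac{\sigma^2a_{NT}}{NT}\sum_i\|\hat\beta_i\|_0+\sigma^2k\,h_{NT}. \tag{3}
$$

The selected fit is any retained fit that minimizes (3), up to a tolerance $o(1/(NT))$. Write $\hat k$ and $\hat S_i$ for its number of factors and its supports, and put

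$$
\hat D=\sum_i|\hat S_i\setminus S_i|.
$$

Selection is *correct* if $\hat k=r$ and $\hat S_i=S_i$ for all $i$.

**Remark 2** If $m<K$, the cap plays no role and this is the procedure of Ando and Bai. For large $m$, Fan and Tang (2013) and Wang et al. (2013) also bound the model size. The scale $\sigma^2$ is a positive constant. The proofs are unchanged if it is replaced by a consistent estimator.

## 3 Main result 1: consistent model selection

Put $h^*_{NT}=(N^{-1/2}+T^{-1/2})^2$.

**Theorem 1** *Suppose that A1–A5 hold and that*

*(a) $\liminf\sigma^2a_{NT}>2\bar\sigma^2$ and $a_{NT}\ll\bar a$;*

*(b) $g^2h_{NT}\to0$, and one of the following holds:*

- *(b1) $P\{\sigma^2NT\,h_{NT}\ge(2+c)\|E\|_{op}^2\}\to1$ for some $c>0$;*
- *(b2) the errors are i.i.d. $N(0,\sigma^2)$ and $\liminf h_{NT}/h^*_{NT}>1$.*

*Then*

$$
P(\hat k=r\text{ and }S_i\subset\hat S_i\text{ for all }i)\to1,\qquad a_{NT}\hat D=O_p(1).
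$$

*In particular, if also $a_{NT}\to\infty$, selection is correct with probability tending to one.*

**Remark 3** By Lemma 1, (b1) holds once $\min\{N,T\}h_{NT}$ exceeds a large constant. If $g$ is bounded and $\beta_{\min}\ge c$, then $\bar a\gg\sqrt T$, so every pair of weights allowed by Ando and Bai is covered.

The constant in (b2) cannot be lowered, in the following sense.

**Proposition 1** *Suppose that A1–A5 hold with i.i.d. $N(0,\sigma^2)$ errors, $r<k_{\max}$ and $a_{NT}=O(T\tau_0^2)$. If $\limsup h_{NT}/h^*_{NT}<1$, then the probability that the fit at $(r+1,\tau_0)$ is retained and selection is correct tends to zero.*

When $m<K$, that fit is retained whenever it is defined.

## 4 Main result 2: the probability of correct selection

Let $m_0=\sum_i(m_i-|S_i|)$ be the number of irrelevant predictors in the panel. Let $\pi(a)$ be the largest root in $[0,1]$ of

$$
\pi=1-e^{-a\pi/2},
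$$

and put $\pi(\infty)=1$. Then $\pi(a)=0$ for $a\le2$, and $0<\pi(a)<1$ for $2<a<\infty$.

**Theorem 2** *Suppose that A1–A5 and condition (b) hold, and that $\sigma_i^2=\sigma^2$ for all $i$. Suppose that $\Omega\supset[\tau_1,\tau_0]$ with $T\tau_1^2\ll\log m_0$. If $a_{NT}\to a\in[0,\infty]$ and $a_{NT}\ll\bar a$, then*

$$
P(\text{selection is correct})\to\pi(a).
$$

*If $2<a<\infty$, then for every $d\ge1$,*

$$
P(\hat D=d)\to\pi(a)\,e^{-ad/2}\sum_{l=0}^{d-1}\Big(1-\frac ld\Big)\frac{(ad/2)^l}{l!}. \tag{4}
$$

Under these assumptions, $a_{NT}\to\infty$ is therefore necessary as well as sufficient for consistency.

**Remark 4** The intuition is as follows. A standardized noise predictor with score $z$ that enters at threshold $u$ lowers RSS by about $z^2-u^2$, because (3) uses the shrunken coefficients. Given entry, this amount is nearly exponential with mean $2\sigma^2$, however large $u$ is. The criterion thus moves like a random walk along the path, and its drift changes sign at $a=2$.

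**Remark 5** Theorem 2 gives a rule for choosing the weight. For a limiting success probability $p$, take $a=-2\log(1-p)/p$. For example, $a=6.31$ gives $0.95$. This is an asymptotic statement, and we give no rate of convergence.

## 5 Examples

### 5.1 Example 1: Exponentially many endogenous predictors

Let A1 and A2 hold, with $F_0'F_0/T$ and the loadings bounded. Let each unit have $m$ predictors, a bounded number of them relevant and at least one irrelevant, and let $\beta_{\min}\ge c$. Let each predictor be a combination of the factors with bounded coefficients, plus a standard Gaussian part. The Gaussian parts are independent over units and periods. Within a unit they have correlations $\varrho^{|j-j'|}$, where $(1-|\varrho|)/(1+|\varrho|)>\zeta$.

Take $K=\ell$. Gaussian singular value bounds (Davidson and Szarek, 2001) and union bounds give, with probability tending to one, A3 with $J\asymp T/\ell$, $\nu^2=O(\ell/T)$ and $g^2=O(K^*)$. The upper bound in A3 gives $\mu\le C(K^*)^2$ when $(K^*)^2\ll J$.

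If $N=T^b$ with $1/2<b<q/2-1$, then A4 holds for $\log m\le T^c$ with $c$ small. Also $\log(2+\mu)\ll\log m_0$, so $\Omega$ can be chosen to satisfy both theorems.

### 5.2 Example 2: Shared predictors

Take $N=T$, $r=1$, $\lambda_i=1$, $k_{\max}=4$ and standard normal errors. Split the units into three equal groups. Each unit has one predictor, common to its group, with coefficient one. The three predictors and the factor are orthogonal and have norm $\sqrt T$.

The assumptions of Ando and Bai hold. To check their identification condition, take orthonormal $f,w$ with coordinates $f_l,w_l$ along the three normalized predictors. Then

$$
\sum_l \frac{w_l^2}{1-f_l^2}\le\sum_l(w_l^2+f_l^2)\le2,
$$

so the matrix in their Assumption A5 is at least $I/3$.

Take $a_{NT}=T^{1/4}$ and $h_{NT}=(\log T)/T$, which they allow, and let $T\tau^2\to\infty$. Every fitted mean differs from the true mean by a matrix $\Xi$ of rank at most 8. Hence $\mathrm{RSS}\ge\|E\|^2-O_p(N)$ for every fit.

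At $k=4$ the factors can absorb all three predictors, so a minimizer has objective at most $\|E\|^2$. Its SCAD term and $\|\Xi\|^2$ are then $O_p(N)$. So is the sum of the squared normalized residual scores. Each nonzero slope contributes at least $cT\tau^2$ to that sum or to the SCAD term, so there are $o_p(N)$ nonzero slopes.

This fit has $NT\cdot\mathrm{PIC}\le\|E\|^2+o_p(Na_{NT})$, and it beats every correct fit. Thus the conditions of Ando and Bai do not ensure consistency without a further restriction on shared predictors.

### 5.3 Example 3: Too many units

Take $r=0$, and give each unit one irrelevant predictor of random signs. Then $\nu=T^{-1/2}$, and A4 allows $N$ up to $T^{q/2-1}$, apart from logarithms.

Now let $N=T^b$ with $q/2-1<b<q-1$. Let the errors be symmetric with $P(|\varepsilon_{it}|>y)=y^{-q'}$ for $y\ge1$. Choose $q'>q$ so that $y_0=(NT)^{1/q'}=T^{1/2+c}$ with $c>0$.

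By Bennett's inequality, there is a constant $C_2$ such that errors of size at most $y_0$ contribute at most $C_2T^c$ to every $|X_i'\varepsilon_i|/\sqrt T$, with probability tending to one. With probability bounded away from zero, exactly one error exceeds $y_0$ in size, and it exceeds $4C_2y_0$.

On this event, the fit with $k=0$ and $\sqrt T\tau/2=2C_2T^c$ has one false inclusion, which lowers RSS by at least $4C_2^2T^{2c}$. So $a_{NT}=\log T$ is inconsistent when $\Omega$ contains this $\tau$. The exponent $q/2-1$ is therefore sharp.

## 6 Conclusion

Under our assumptions, a constant predictor weight and a factor weight of order $1/\min\{N,T\}$ suffice to find the factors and all relevant predictors. With homoskedastic errors and a wide enough path, the remaining selection error has an explicit limit law that depends only on the predictor weight. Dependent errors, weak factors and efficiency under misspecification are not treated here.

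## Appendix

### A.1 Preliminaries

From now on $X_i$ stands for $X_i/\sqrt T=U\Gamma_i+V_i$. Slopes are $b_i=\sqrt T\beta_i$, with true values $b_i^0$, and $b_{\min}=\sqrt T\beta_{\min}$. Put

$$
u=\sqrt T\tau/2,\qquad \alpha=\sigma^2a_{NT},\qquad H=\sigma^2NTh_{NT}.
$$

Let $u_0$ and $u_{\min}$ correspond to $\tau_0$ and $\inf\Omega$.

Half of (2) is $\mathrm{RSS}/2+\sum p_u(b_{ij})$, where $p_u$ is even and $p_u'(b)=\min\{u,\zeta(2\gamma u-b)_+\}$ for $b>0$. Thus $p_u(b)=u|b|$ for $|b|\le2u$, and $p_u(b)=(\gamma+1)u^2$ for $|b|\ge2\gamma u$. With $\partial p_u(0)=[-u,u]$,

$$
(\psi-\tilde\psi)(b-\tilde b)\ge-\zeta(b-\tilde b)^2\quad\text{for }\psi\in\partial p_u(b),\ \tilde\psi\in\partial p_u(\tilde b). \tag{5}
$$

For a fit, let $\hat L$ be the common component and $\hat P$ the projector on the factors. Put $\hat M=I-\hat P$ and $\hat\Sigma_i=X_i'\hat MX_i$. Let $d_i^+$ count the $j\notin S_i$ with $\hat b_{ij}\ne0$, and let $d_i^-$ count the $j\in S_i$ with $|\hat b_{ij}|<b_{\min}/2$. Put $D^\pm=\sum_id_i^\pm$.

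At a minimizer of (2), $\hat L$ is a best rank-$k$ approximation of the matrix $W$ with columns $y_i-X_i\hat b_i$. Also $\hat b_i$ minimizes

$$
\tfrac12\|\hat M(y_i-X_ib)\|^2+\textstyle\sum_jp_u(b_j) \tag{6}
$$

under the cap. Call $b$ *stationary* if $X_i'\hat M(y_i-X_ib)\in\partial p_u(b)$ coordinatewise. In a retained fit every $\hat b_i$ is stationary, because any single coordinate can be varied.

Since $J\le T$, A4 gives

$$
K^*\le T\theta^2,\qquad g\theta\ell^2\to0,\qquad K^*\sqrt\ell\ll\sqrt T .
$$

Index sets $A,A_i$ always have at most $K^*$ elements. Splitting columns into blocks of size $J$ gives, for any set $I$ of units,

$$
\|(V_{iA_i})_{i\in I}\|_{op}^2\le C(1+|I|K^*/J)\le CN\theta^2. \tag{7}
$$

Consequently, for a projector $\Pi$ of rank at most $2k_{\max}$ and $s\ge\ell^{-2}$,

$$
\#\{i:\max_A\|\Pi V_{iA}\|^2>s\}\le C/s. \tag{8}
$$

Let $M_0=I-UU'$. Let $b_i^*$ be the least-squares slope on $S_i$ when $F_0$ is known, and write

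$$
w_i=y_i-X_ib_i^*=U\phi_i+e_i^*,\qquad e_i^*=M_0\varepsilon_i-V_i(b_i^*-b_i^0),\qquad z_i=V_i'e_i^* .
$$

The *scores* $z_i$ vanish on $S_i$ and have covariance $\sigma_i^2G_i$ off $S_i$. Let $R$ be the $N\times r$ matrix of right singular vectors of $L_0$. Its rows have norm at most $Cg/\sqrt N$.

Choose $B\gg(NT)^{1/q}$ with $\nu B\ell^{5/2}\to0$, and note that $\nu\ge T^{-1/2}$. Replacing $\varepsilon_{it}$ by $\varepsilon_{it}1(|\varepsilon_{it}|\le B)$ changes the data with probability $o(1)$. We make this replacement, except in arguments that use normality. The matrix of means then has norm $O(\nu B)$, and the variances change by $O(B^{2-q})=o(\ell^{-5})$.

**Lemma 1** *Let $Z=C_0\sqrt\ell$ with $C_0$ large. With probability tending to one, for all $i,i',j$:*

*(i) $c(N+T)\le\|E\|_{op}^2\le C(N+T)$, $\|\varepsilon_i\|^2\le CT$ and $\|U'\varepsilon_i\|^2\le CB^2\ell$;*

*(ii) $|z_{ij}|$, $|b^*_{ij}-b^0_{ij}|$, $|V_{ij}'\varepsilon_{i'}|$ and $\|V_{ij}'ER\|$ are at most $Z$;*

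*(iii) $\|\varepsilon_i'M_0ER\|\le C(gT/\sqrt N+\sqrt{T\ell})$.*

*Proof.* A $T\times N$ matrix of independent centered entries with bounded fourth moments has expected operator norm at most $C\sqrt{N+T}$ (Latała, 2005). By the convex Poincaré inequality (Boucheron et al., 2013), $\mathrm{var}\|E\|_{op}\le CB^2=o(T)$. Also $\|E\|_{op}^2\ge\|E\|^2/\min\{N,T\}$. The rest of (i) follows from the inequalities of Bernstein and Hoeffding.

The quantities in (ii) consist of at most $Ce^{2\ell}$ linear forms in the errors. Their weight vectors have norm at most $C$ and entries at most $C\nu$. Bernstein's inequality and a union bound give (ii).

In (iii), column $i$ of $E$ contributes at most $CgT/\sqrt N$. Given $\varepsilon_i$, Bernstein's inequality bounds the rest by $C(\sqrt{T\ell}+g\sqrt{T/N}B\ell)$, and $B\ell\le\sqrt T$. ∎

All deterministic arguments below take place on this event, and their $o(\cdot)$ terms are uniform over units and fits. There $\|\phi_i\|\le Cg\sqrt T$. By (7), if each $\delta_i$ is supported on $S_i$ and $\|\delta_i\|\le C\sqrt{K\ell}$, then

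$$
\|(V_1\delta_1,\dots,V_N\delta_N)\|_{op}\le C\theta\sqrt{NK\ell}=o(\sqrt N). \tag{9}
$$

In particular, $E^*=(e_1^*,\dots,e_N^*)$ satisfies $\|E^*-M_0E\|_{op}=o(\sqrt N)$.

### A.2 The estimated factors

Put $\delta_i=\hat b_i-b_i^0$ and $\|\delta\|^2=\sum_i\|\delta_i\|^2$.

**Lemma 2** *Consider any parameter values that obey the cap, have $k\le k_{\max}$, and satisfy*

$$
\mathrm{RSS}\le\|E\|^2+o(\bar a)D^-+(r-k)_+H+1 .
$$

*If $k<r$, assume also that $g^2h_{NT}\to0$. Then $k\ge r$ and $\|\hat MU\|\le C\theta$. If $k=r$, then $\|\delta\|\le C\theta\sqrt{NT}$, and every unit satisfies*

$$
\max_A\|\hat MX_{iA}-V_{iA}\|_{op}=o(1). \tag{10}
$$

*Proof.* Write $\mathrm{RSS}=\|E-\Xi\|^2$, where

$$
\Xi_i=V_i\delta_i+\Xi_i^\circ,\qquad \Xi_i^\circ=\hat L_i-L_{0,i}+U\Gamma_i\delta_i .
$$

Let $\Pi$ project on the sum of the ranges of $U$ and $\hat P$, so that $\Pi\Xi_i^\circ=\Xi_i^\circ$. By (8), outside a set $I_0$ of at most $C$ units we have $\max_A\|\Pi V_{iA}\|^2\le\kappa/2$. For $i\notin I_0$, applying $I-\Pi$ gives $\|\delta_i\|\le C\|\Xi_i\|$, and then $\|\Xi_i^\circ\|\le C\|\Xi_i\|$. Hence

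$$
|\varepsilon_i'\Xi_i|\le C(\sqrt{K\ell}+\|\Pi\varepsilon_i\|)\|\Xi_i\|\qquad(i\notin I_0).
$$

Using $\|\varepsilon_i\|^2\le CT$ on $I_0$, we get $|\mathrm{tr}(E'\Xi)|\le C\theta\sqrt{NT}\|\Xi\|$. Also $D^-\le C\|\Xi\|^2/b_{\min}^2+CK$. The hypothesis now yields

$$
\|\Xi\|^2\le C\{NT\theta^2+(r-k)_+H\}=o(NT/g^2).
$$

Next, $\hat M\Xi_i^\circ=-\hat MU(U'L_{0,i}-\Gamma_i\delta_i)$. The matrix with columns $U'L_{0,i}-\Gamma_i\delta_i$, $i\notin I_0$, has $r$-th singular value at least $c\sqrt{NT}-Cg\sqrt T-Cg\|\Xi\|$. Therefore $\|\hat MU\|\le C\|\Xi\|/\sqrt{NT}=o(1)$. This forces $k\ge r$, and then $\|\Xi\|\le C\theta\sqrt{NT}$ and $\|\hat MU\|\le C\theta$.

If $k=r$, then $\|\hat P-UU'\|_{op}\le C\theta$, which gives (10). Finally, $\hat MX_i\delta_i=\hat M\Xi_i+\hat ML_{0,i}$ gives the bound on $\|\delta\|$. ∎

For any $\hat P$, the perturbation $\xi_i^*=X_i'\hat Mw_i-z_i$ of the scores is

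$$
\xi_i^*=\Gamma_i'U'\hat MU\phi_i+V_i'\hat MU\phi_i+\Gamma_i'U'\hat Me_i^*-V_i'\hat Pe_i^*. \tag{11}
$$

**Lemma 3** *In Lemma 2, let $k=r$ and let $\hat L$ be a best rank-$r$ approximation of $W$. Let $\tilde b_i$ be the least-squares slope on $S_i$ given $\hat P$. Then $\|\tilde b_i-b_i^*\|=o(1)$ and $X_i'\hat M(y_i-X_i\tilde b_i)=z_i+\xi_i$, where $\xi_i$ vanishes on $S_i$ and $\max_{i,j}|\xi_{ij}|=o(\ell^{-1/2})$.*

*Proof.* Let $\mathcal V$ have columns $V_i\delta_i$, and write $W=UC_\delta+E-\mathcal V$, where $C_\delta$ has columns $U'L_{0,i}-\Gamma_i\delta_i$. Let $\hat R$ hold the right singular vectors of $\hat L$. We have

$$
\|\hat L-L_0\|_{op}\le2\|W-L_0\|_{op}\le Cg\theta\sqrt{NT}.
$$

Thus $\|\hat R-RR'\hat R\|\le Cg\theta$ and $\mathrm{sv}_r(C_\delta\hat R)\ge c\sqrt{NT}$. Since $\hat MW\hat R=0$,

$$
\hat MU=-\hat M(E-\mathcal V)\hat R\,(C_\delta\hat R)^{-1}.
$$

By (7) and the bound on the rows of $R$, $\|\mathcal VR\|\le Cg\theta\|\delta\|$. Replace $\hat R$ by $RR'\hat R$ in its first occurrence, replace $\hat M$ by $M_0$ on the right, and use $\|E\|_{op}+\|\mathcal V\|\le C\theta\sqrt{NT}$. This gives

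$$
\hat MU=M_0ER\,\Phi+O(g\theta^2),\qquad\|\Phi\|\le C/\sqrt{NT}. \tag{12}
$$

Restrict (11) to at most $K$ coordinates. The first term is $O(g^2\theta^2\sqrt T)$. The fourth is $O(\theta^2\sqrt T)$, because $V_i$ and $e_i^*$ are orthogonal to $U$. By (12) and Lemma 1, the second and third are at most

$$
C\big(g\sqrt{K\ell/N}+g^2\sqrt T/N+g^2\theta^2\sqrt T\big)\le Cg^2\theta^2\sqrt T .
$$

By A4, the total is $o(\ell^{-1/2})$. With $S=S_i$, the claims follow from $(\tilde b_i-b_i^*)_S=\hat\Sigma_{i,SS}^{-1}\xi^*_{i,S}$ and $\xi_i=\xi_i^*-\hat\Sigma_i(\tilde b_i-b_i^*)$. ∎

Let $\mathrm{RSS}_0$ be the infimum of RSS over $r$ factors and slopes supported on the $S_i$.

**Lemma 4** *For $k=r$ and $u\le u_0$, a minimizer of (2) exists and Lemma 3 applies to it. Any stationary vector for unit $i$ that obeys the cap equals $\hat b_i$. At $u=u_0$ the fit is retained and correct, and its RSS equals $\mathrm{RSS}_0$.*

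*Proof.* Since $2\gamma u\le b_{\min}/2$, parameter values with objective no larger than at the truth satisfy

$$
\mathrm{RSS}\le\|E\|^2+2(\gamma+1)u^2D^- . \tag{13}
$$

By Lemma 2 they form a compact set, so a minimizer exists.

By (10) and $\kappa>\zeta$, the function (6) is strictly convex on any $2K$ coordinates. Applying this to the union of two supports proves the second claim.

At $u_0$ the vector $\tilde b_i$ is stationary, because $Z\ll u_0\ll b_{\min}$. So $\hat b_i=\tilde b_i$. Its SCAD term is the largest possible on $S_i$, so optimality gives $\mathrm{RSS}=\mathrm{RSS}_0$. ∎

### A.3 The large scores

Here $j$ runs over the irrelevant predictors of the whole panel, and we drop the unit index from $G_i$. Let $v_j=\mathrm{var}(z_j)\in[c,C]$, and put

$$
\varphi_j(x)=P(|N(0,v_j)|>x),\qquad \rho(x)=\sum_j\varphi_j(x).
$$

Take $C_0$ so large that $\rho(Z/2)\le1$. For $x\ge1$ and $s\ge0$, Gaussian tails satisfy

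$$
\varphi_j(\sqrt{x^2+s})\le e^{-s/(2v_j)}\varphi_j(x),\qquad\varphi_j(x-s)\le e^{Cxs}\varphi_j(x). \tag{14}
$$

The two sides of the first inequality are asymptotically equal if $s$ is bounded and $x\to\infty$.

Fix $c_0\in(0,1]$ with $c_0|G_{jj'}|\le G_{jj}$ for all $j,j'$. An index with $|z_j|>x$ is *regular* at level $x$ if

- $|z_j|\le x+c_0$, and
- $|z_{j'}|\le x-1$ for every other $j'$ within two steps of $j$ in the neighbor graph.

Otherwise it is *irregular*. Put $\chi_j=(\min\{z_j^2,Z^2\}-x^2)_+$ and

$$
n(x)=\#\{j:|z_j|>x\},\qquad\Upsilon(x)=\sum_j\chi_j/G_{jj},\qquad Q(x)=\sum_{|z_j|>x}(1+\chi_j^2).
$$

Let $Q^{irr}(x)$ be the part of $Q(x)$ due to irregular indices. A subscript $i$ restricts any of these sums, including $\rho$, to unit $i$.

**Lemma 5** *Uniformly in $u_{\min}\le x\le2Z$, for the panel and for each unit,*

$$
\mathbb En=(1+o(1))\rho,\quad\mathbb E\Upsilon\le(2\bar\sigma^2+o(1))\rho,\quad\mathbb EQ\le C\rho,\quad\mathbb EQ^{irr}\le Ce^{-cx}\rho .
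$$

*Each of $n,\Upsilon,Q$ has variance at most $C\rho+o(1/\ell)\rho^2$.*

*Proof.* We use the following result of Zaitsev (1987). Let $Y$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$. Let $Y^G$ be centered Gaussian with the same covariance. Then, for every Borel set $\mathcal A$ and its $\varsigma$-neighborhood $\mathcal A^\varsigma$,

$$
P(Y\in\mathcal A)\le P(Y^G\in\mathcal A^\varsigma)+C_de^{-\varsigma/(C_db)},
$$

and the same holds with $Y$ and $Y^G$ exchanged.

Apply this to a fixed number of scores, with $b=C\nu B$ and $\varsigma$ a large multiple of $\nu B\ell$. Then $\varsigma=o(\ell^{-3/2})$ absorbs the means. The additive error is $e^{-C'\ell}$ with $C'$ as large as we like. It is negligible at levels up to $3Z$, where $\varphi_j\ge e^{-C\ell}$.

Non-neighbors have covariance $O(\ell^{-3})$. Split the chosen indices into connected components of the neighbor graph, and set the covariances between components to zero. On a ball of radius $C\sqrt\ell$, this changes the Gaussian density by a factor $1+O(\ell^{-2})$. The mass outside the ball is negligible. With (14), we obtain for pairwise non-neighbors and levels $x_j\in[1,3Z]$

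$$
P(|z_j|>x_j\text{ for all }j)=(1+o(1/\ell))\textstyle\prod_j\varphi_j(x_j). \tag{15}
$$

For any distinct $j,j'$, A3 gives $\mathrm{var}(z_j\pm z_{j'})\le4\max\{v_j,v_{j'}\}-c$. Since $|z_j|+|z_{j'}|=\max_\pm|z_j\pm z_{j'}|$, the Gaussian comparison gives

$$
P(|z_j|>x-1,\ |z_{j'}|>x-1)\le Ce^{-cx^2}\{\varphi_j(x)+\varphi_{j'}(x)\}. \tag{16}
$$

Integrating (15) for one index and using (14), we get $\mathbb E\chi_j\le(2+o(1))v_j\varphi_j(x)$ and $\mathbb E\chi_j^p\le C_p\varphi_j(x)$ for every $p\ge1$. This proves the first three claims.

By (14), (16) and A5, the expected number of irregular indices is at most

$$
C\{e^{-cx}+(1+\mu)^2e^{-cx^2}\}\rho\le Ce^{-cx}\rho .
$$

The Cauchy–Schwarz inequality gives the fourth claim.

Each summand of $n,\Upsilon,Q$ is a nonnegative mixture of indicators $1(|z_j|>y)$. By (15), non-neighbors contribute $o(1/\ell)\rho^2$ to the variance. Diagonal terms contribute at most $C\rho$. By Hölder's inequality and (16), neighbors contribute at most $C\mu e^{-cx^2}\rho$. ∎

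### A.4 A single unit

Fix a unit that satisfies (10), and drop $i$. Let $b^\circ$ be supported on $S$, with $|b^\circ_j|\ge\frac34b_{\min}$ there. Suppose that

$$
X'\hat M(y-Xb^\circ)=z+\xi,\qquad\|\xi_A\|^2\le\omega^2+\eta^2|A\setminus S|\ \text{ for all }A,\qquad\eta=o(\ell^{-1/2}).
$$

Let $\hat b$ be stationary at some $u\ge u_{\min}$ and obey the cap. Define its gain by

$$
\mathcal G=\|\hat M(y-Xb^\circ)\|^2-\|\hat M(y-X\hat b)\|^2 .
$$

**Lemma 6** *For each $\epsilon\in(0,1)$ there are $\epsilon_1>0$ and $C_\epsilon$ with the following property. Let $u^2+\epsilon_1\le x^2\le u^2+2\epsilon_1$ and $x_\epsilon=\sqrt{x^2+\epsilon}$.*

*(i) If $\omega^2\le K\ell$, then $Q(x)\le C_\epsilon K\ell^2$ and*

$$
\mathcal G+cb_{\min}^2d^-\le\Upsilon(x)+\mathrm{err},\qquad n(x_\epsilon)\le d^++\mathrm{err},
$$

*where $\mathrm{err}=\epsilon\{Q(x)+d^+\}+C_\epsilon\{Q^{irr}(x)+\ell\omega^2\}$.*

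*(ii) If $\omega^2>K\ell$, then $\mathcal G+cb_{\min}^2d^-\le C\omega^2$ and $\min\{n(x),K^*\}\le C_\epsilon\ell\omega^2$.*

*Proof.* Put $\Delta=\hat b-b^\circ$ and $\psi=z+\xi-\hat\Sigma\Delta\in\partial p_u(\hat b)$. Let $A^+$ be the set of false inclusions. Then $b_{\min}^2d^-\le16\|\Delta\|^2$ and

$$
\mathcal G=2(z+\xi)'\Delta-\Delta'\hat\Sigma\Delta=2\psi'\Delta+\Delta'\hat\Sigma\Delta .
$$

*Large $u$.* Let $u>C_1Z$ with $C_1$ large. On $A^+$ we have $|\psi_j|\ge u-\zeta|\Delta_j|$, so

$$
(u-2Z)\sqrt{d^+}\le\omega+C\|\Delta\|. \tag{17}
$$

Hence

$$
\mathcal G\le2(2Z\sqrt{d^+}+\omega)\|\Delta\|-\Delta'\hat\Sigma\Delta\le C\omega^2-c\|\Delta\|^2 .
$$

Since $n(x)=0$, both claims follow. From now on let $u\le C_1Z$.

*Crude bounds.* Whenever $2\gamma u\le b_{\min}/2$, we have $|\psi_j|\le\zeta|\Delta_j|$ on $S$. On $A^+$ we have $\psi_j\Delta_j\ge u|\Delta_j|-\zeta\Delta_j^2$. Since $\kappa>\zeta$,

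$$
c\|\Delta\|^2\le\sum_{j\in A^+}(|z_j|-u)|\Delta_j|+\xi'\Delta . \tag{18}
$$

Thus $\|\Delta\|^2\le C(K\ell+\omega^2)$. The second formula for $\mathcal G$ gives

$$
\mathcal G+cb_{\min}^2d^-\le2u\|\Delta_{A^+}\|_1+C\|\Delta\|^2\le C(K\ell+\omega^2). \tag{19}
$$

If $|z_j|>x$, then $|z_j|-u\le|\xi_j|+|(\hat\Sigma\Delta)_j|$ and $|z_j|-u\ge c\epsilon_1/\sqrt\ell\gg\eta$. So any $K^*$ or fewer such indices satisfy $\sum(|z_j|-u)^2\le C(K\ell+\omega^2)$. It follows that

$$
\min\{n(x),K^*\}\le C_\epsilon\ell(K\ell+\omega^2).
$$

This proves (ii). In case (i) it gives $n(x)\le C_\epsilon K\ell^2\ll K^*$, and then $Q(x)\le C_\epsilon K\ell^2$.

*An approximate solution.* Assume $\omega^2\le K\ell$. Put

$$
\Delta_j^0=\mathrm{sgn}(z_j)(|z_j|-x)/G_{jj}
$$

for regular $j$, and $\Delta_j^0=0$ for the other $j\notin S$. Choose $\Delta_S^0$ so that $V_S'V\Delta^0=0$. Then $\|\Delta^0\|^2\le CQ/u^2$.

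The vector $z-V'V\Delta^0$ vanishes on $S$ and equals $z-G\Delta^0_{S^c}$ off $S$. Non-neighbors contribute at most $Cn(x)/K^*\le C_\epsilon/\ell$ to each coordinate. Apart from this contribution, coordinate $j\notin S$ behaves as follows.

- If $j$ is regular, it equals $x\,\mathrm{sgn}(z_j)$.
- If $j$ has a regular neighbor, that neighbor is unique, and the coordinate has size at most $(x-1)+1=x$.
- Otherwise it equals $z_j$, which has size at most $x$ unless $j$ is irregular.

Off $S$ we have $|\Delta_j^0|\le2u$, and $x-u\le\epsilon_1/u$. On $S$, every element of $\partial p_u(b_j^\circ+\Delta_j^0)$ has size at most $2u|\Delta_j^0|/b_{\min}=o(|\Delta_j^0|)$. By (10), replacing $V'V$ by $\hat\Sigma$ costs $o(\|\Delta^0\|)$.

Let $A$ be the union of $S$, $A^+$ and the support of $\Delta^0$. We have shown that some $\psi^0\in\partial p_u(b^\circ+\Delta^0)$ satisfies

$$
u^2\|(z+\xi-\hat\Sigma\Delta^0-\psi^0)_A\|^2\le C\{\ell\omega^2+Q^{irr}+(\epsilon_1^2+o(1))(Q+d^+)\}, \tag{20}
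$$

with $C$ independent of $\epsilon$. By (5) and $\kappa>\zeta$, the quantity $e=u^2\|\Delta-\Delta^0\|^2$ obeys the same bound, with a larger $C$.

*Conclusion.* We have

$$
2u\|\Delta_{A^+}\|_1\le\Upsilon+2\sqrt{d^+e},\qquad\|\Delta\|^2\le C(Q+e)/u^2 .
$$

A regular $j$ with $|z_j|>x_\epsilon$ has $|\Delta_j^0|\ge c\epsilon/u$, so

$$
n(x_\epsilon)\le d^++Q^{irr}+Ce/\epsilon^2 .
$$

Take $\epsilon_1$ to be a small multiple of $\epsilon^2$. Since $u\to\infty$, (19) and (20) give (i). ∎

### A.5 Proof of Theorem 1

Comparison with the fit at $(r,\tau_0)$ shows that the selected fit satisfies

$$
(k-r)H\le\mathrm{RSS}_0-\mathrm{RSS}-\alpha(D^+-D^-)+o(1). \tag{21}
$$

Since $\mathrm{RSS}_0\le\|E\|^2$, Lemma 2 gives $k\ge r$ and $\|\hat MU\|\le C\theta$.

**Step 1: Bounds along the path.** Fix $\alpha_0$ with $2\bar\sigma^2<\alpha_0<\liminf\alpha$. Define

$$
\Psi_i^+(x)=\Upsilon_i+(1+\alpha_0)(\epsilon Q_i+C_\epsilon Q_i^{irr}),\qquad\Psi_i(x)=\Psi_i^+(x)-\alpha_0n_i(x_\epsilon).
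$$

By Lemma 5 and (14), we can fix $\epsilon$ so small that $\alpha_1=\alpha_0+(1+\alpha_0)\epsilon<\liminf\alpha$ and

$$
\mathbb E\Psi_i^+(x)\le(1-c)\alpha_0\,\mathbb En_i(x_\epsilon)\qquad(u_{\min}\le x\le Z). \tag{22}
$$

Let $x$ run over the grid $x^2\in\epsilon_1\mathbb N$, $x\ge u_{\min}$. Every $u$ has a grid point as in Lemma 6. All $\Psi_i(x)$ vanish for $x>Z$, and there are $O(\ell)$ other grid points. In case (i) of Lemma 6, adding $\alpha_0$ times the second inequality to the first gives

$$
\mathcal G_i+cb_{\min}^2d_i^--\alpha_1d_i^+\le\Psi_i(x)+C\ell\omega_i^2. \tag{23}
$$

Put $\Psi=\sum_i\Psi_i$, and let $\rho_0$ be large. If $\rho(x)\ge\rho_0$, Markov's inequality for $Q^{irr}$ and Chebyshev's inequality for the other terms give

$$
P(\Psi(x)\ge-1)\le C/\rho(x)+o(1/\ell)+Ce^{-cx}.
$$

By (14), $\rho$ decreases geometrically along the grid. Hence

$$
P\{\Psi(x)\ge-1\text{ at some grid point with }\rho(x)\ge\rho_0\}\le C/\rho_0+o(1). \tag{24}
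$$

Over the remaining grid points up to $Z$, the sum of $\mathbb E\sum_i\Psi_i^+(x)$ is at most $C\rho_0$. Therefore

$$
\max_x\Psi(x)\le O_p(1). \tag{25}
$$

We also need a bound that survives the removal of a few units. Put $K_1=K\ell^{5/2}$ and

$$
\tilde\Psi_i=\min\{\Psi_i^+,K_1\}-\alpha_0\min\{n_i(x_\epsilon),K^*\}.
$$

Write $n=n_i(x_\epsilon)$ and $\bar n=\mathbb En$. By Cauchy–Schwarz and Lemma 5,

$$
\mathbb E\min\{n,K^*\}\ge\frac{\bar n^2}{\mathbb E(n+n^2/K^*)}\ge\frac{\bar n}{1+C(1+\bar n)/K^*}\ge(1-o(1))\min\{\bar n,2K_1/\alpha_0\}.
$$

With (22), this gives $\mathbb E\tilde\Psi_i\le0$. The units are independent. Hoeffding's inequality therefore gives, with probability tending to one,

$$
\max_x\sum_i\tilde\Psi_i(x)\le CK^*\sqrt{N\ell}=o(N+T). \tag{26}
$$

**Step 2: The case $k=r$.** By Lemma 3, Lemma 6 applies to every unit with $b^\circ=\tilde b_i$ and $\omega_i=0$. The definition of $\mathrm{RSS}_0$ gives $\mathrm{RSS}_0-\mathrm{RSS}\le\sum_i\mathcal G_i$. By (21) and (23),

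$$
(\alpha-\alpha_1)D^++(cb_{\min}^2-\alpha)D^-\le\Psi(x)+o(1). \tag{27}
$$

By (25), $\alpha D^+=O_p(1)$, and $D^-=0$ with probability tending to one. It remains to exclude $k>r$.

**Step 3: The case $k>r$, typical units.** Let $I$ be the set of units with $\max_A\|\hat PV_{iA}\|^2>\ell^{-2}$. By (8), $|I|\le C\ell^2$. Every $i\notin I$ satisfies (10).

For these units take $b^\circ=b_i^*$, $\eta=0$ and $\omega_i=\max_A\|\xi^*_{i,A}\|$. In (11), use (7) for the second term and $\|E^*\|_{op}^2\le C(N+T)$ for the last two. This gives

$$
\sum_{i\notin I}\omega_i^2\le C\{NTg^4\theta^4+(g^2\theta^2+\ell^{-2})(N+T)\}=o\{(N+T)/\ell\}. \tag{28}
$$

In both cases of Lemma 6, $\mathcal G_i-\alpha(d_i^+-d_i^-)\le\tilde\Psi_i(x)+C\ell\omega_i^2$. Also $\tilde\Psi_i\ge-\alpha_0K^*$, and $(K^*+\alpha K)|I|=o(N+T)$. So (26) and (28) yield

$$
\sum_{i\notin I}\mathcal G_i-\alpha(D^+-D^-)\le o(N+T). \tag{29}
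$$

**Step 4: The exceptional units.** For $i\in I$, let $A_i$ be the union of the true and fitted supports. Let $\mathcal W$ be spanned by $U$ and these $V_{iA_i}$. Let $\hat{\mathcal W}$ be spanned by $\hat PU$ and these $X_{iA_i}$.

An element of $\hat{\mathcal W}$ has the form $w-\hat MU\phi$, where $w=U\phi+\sum_{i\in I}X_{iA_i}t_i\in\mathcal W$. By A3, $\sum\|t_i\|^2\le C\|w\|^2$, and so $\|\phi\|\le Cg\ell\|w\|$. Thus every unit vector of $\hat{\mathcal W}$ is within $Cg\theta\ell$ of $\mathcal W$. By Lemma 1 and A3,

$$
\sum_{i\in I}\|P_{\hat{\mathcal W}}\varepsilon_i\|^2\le C\ell^2(B^2\ell+K\ell^3+g^2\theta^2\ell^2T)=o(T). \tag{30}
$$

Let $f_1,\dots,f_{k-r}$ be an orthonormal basis of the orthogonal complement of $\hat PU$ in the range of $\hat P$. These vectors are orthogonal to $U$. Choose them so that the $M_{\hat{\mathcal W}}f_l$ are mutually orthogonal. Let $f_l^\circ$ be the normalization of $M_{\hat{\mathcal W}}f_l$, or zero if that vector vanishes.

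Let $M_1$ project off the span of $\hat PU$, so that $\mathrm{RSS}_0\le\sum_i\|M_1w_i\|^2$. Let $\hat e_i$ be the fitted residual. For $i\notin I$,

$$
\|M_1w_i\|^2-\|\hat e_i\|^2=\mathcal G_i+\textstyle\sum_l(f_l'e_i^*)^2 .
$$

For $i\in I$, we have $\|M_1w_i\|\le\|\varepsilon_i\|+Cg\theta\sqrt T$. Moreover, $\hat e_i-\varepsilon_i-\hat ML_{0,i}$ lies in the span of $\hat{\mathcal W}$ and the $f_l$. Hence

$$
\|M_1w_i\|^2-\|\hat e_i\|^2\le\|P_{\hat{\mathcal W}}\varepsilon_i\|^2+\textstyle\sum_l(\varepsilon_i'f_l^{\circ})^2+Cg\theta T .
$$

Let $E_I$ and $E_{-I}$ hold the columns of $E$ in and outside $I$. Summing, and using (9), (21), (29) and (30), we obtain

$$
(k-r)H\le\sum_{l=1}^{k-r}\big\{\|E_{-I}'f_l\|^2+\|E_I'f_l^\circ\|^2\big\}+o(N+T). \tag{31}
$$

Each summand is at most $2\|E\|_{op}^2$. By Lemma 1(i), this contradicts (b1).

**Step 5: Gaussian errors.** Take $\sigma=1$. There are $\exp\{O(K\ell^3)\}=e^{o(T)}$ choices of $I$ and $(A_i)_{i\in I}$. Fix one, and let $\mathcal Z$ be spanned by $\mathcal W$ and $E_I$. This space has dimension $o(T)$ and is independent of $E_{-I}$.

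For unit vectors $f,v$, compare $f'E_{-I}v$ with $f'\mathsf g_1+v'\mathsf g_2$, where $\mathsf g_1,\mathsf g_2$ are independent standard Gaussian vectors. The second process has larger increments. The Sudakov–Fernique inequality gives, for $s\in[0,1]$,

$$
\mathbb E\sup\{\|E_{-I}'f\|:\|f\|=1,\ \|M_{\mathcal Z}f\|\le s\}\le\sqrt N+s\sqrt T+\sqrt{\dim\mathcal Z}.
$$

Likewise $\mathbb E\|E_I\|_{op}\le\sqrt T+\sqrt{|I|}$. Apply Gaussian concentration, with a union bound over the choices and over $s\in\{1/T,2/T,\dots,1\}$. With probability tending to one, for all choices and all unit $f$,

$$
\|E_{-I}'f\|\le\sqrt N+\|M_{\mathcal Z}f\|\sqrt T+o(\sqrt T),\qquad\|E_I\|_{op}^2\le T+o(T).
$$

Put $s=\|M_{\mathcal Z}f_l^\circ\|$. By Step 4, $\|M_{\mathcal Z}f_l\|\le s+o(1)$. So the $l$-th summand of (31) is at most

$$
(\sqrt N+s\sqrt T)^2+(1-s^2)T+o(N+T)\le(\sqrt N+\sqrt T)^2+o(N+T).
$$

This contradicts (b2). ∎

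### A.6 Proof of Proposition 1

Suppose that the fit at $(r+1,\tau_0)$ is retained. It satisfies (13), so Lemma 2 and (28) apply to it. For $i\notin I$, (18) gives $\|\Delta_i\|\le C\omega_i$, and then (17) gives $u_0^2(d_i^++d_i^-)\le C\omega_i^2$. Since $u_0^2K|I|=o(N+T)$,

$$
u_0^2(D^++D^-)=o(N+T).
$$

Let $W$ now be formed from the slopes of the fit at $(r,\tau_0)$. Comparing with those slopes and $r+1$ principal components gives

$$
\mathrm{RSS}\le\mathrm{RSS}_0-\mathrm{sv}_{r+1}^2(W)+2(\gamma+1)u_0^2D^- .
$$

By (9), $\mathrm{sv}_{r+1}(W)\ge\mathrm{sv}_{r+1}(M_0W)\ge\mathrm{sv}_{2r+1}(E)-o(\sqrt N)$. Further,

$$
\mathrm{sv}_{2r+1}(E)\ge(1-o_p(1))\,\sigma(\sqrt N+\sqrt T).
$$

Along subsequences where $N/T$ has a finite positive limit, this follows from the Marchenko–Pastur law. If $N/T$ tends to zero or infinity, it follows from the bound $\sigma|\sqrt N-\sqrt T|-O_p(1)$ on the smallest singular value (Davidson and Szarek, 2001).

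Thus $NT\cdot\mathrm{PIC}$ at this fit, minus its value at any correct fit, is at most $H-\sigma^2(\sqrt N+\sqrt T)^2+o_p(N+T)$. This is negative with probability tending to one. ∎

### A.7 Proof of Theorem 2

Take $\bar\sigma^2=\sigma^2$. Theorem 1 covers $a=\infty$, so let $a<\infty$. Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the ordered absolute scores of the whole panel. Put

$$
\mathcal R_d=\Upsilon(z_{(d+1)})-\alpha d,\qquad d\ge0 .
$$

**Step 1: The limiting walk.** Define $x_*$ by $\rho(x_*)=1$. Then $x_*^2\asymp\log m_0\gg u_{\min}^2$. It suffices to argue along subsequences on which the probability measure with masses $\varphi_j(x_*)$ at the points $v_j$ converges, say to $\mathsf m$.

We claim that the points $(z_j^2-x_*^2,v_j)$ converge, on every set $[s_0,\infty]\times[c,C]$, to a Poisson process with intensity

$$
(2v)^{-1}e^{-s/(2v)}\,ds\ \mathsf m(dv).
$$

Consider factorial moments of order $p$. By (14) and (15), tuples without neighbors give the Poisson limit, because $(1+\mu)\max_j\varphi_j(x_*)\to0$. For other tuples, the comparison in Lemma 5 bounds the probability by a constant times a product over connected components, up to a negligible error. By (16), the sum over components of any size from 2 to $p$ is at most $C(1+\mu)^pe^{-cx_*^2}\to0$. This proves the claim.

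In the limit process, condition on the number and the marks of the points above a fixed level. Their excesses are independent exponentials with rates $1/(2v)$. Raise the level, removing points as they are passed. By lack of memory, the gaps between removals, each multiplied by the total rate of the surviving points, are i.i.d. standard exponentials. Now

$$
\Upsilon(z_{(d+1)})-\Upsilon(z_{(d)})=(z_{(d)}^2-z_{(d+1)}^2)\sum_{j\text{ among the top }d}1/G_{jj},
$$

and $1/G_{jj}=(\sigma^2+o(1))/v_j$. Letting the fixed level tend to $-\infty$, we obtain finite-dimensional convergence

$$
(\mathcal R_d/\sigma^2)_{d\ge0}\Rightarrow\Big(\sum_{l\le d}(2\mathsf e_l-a)\Big)_{d\ge0}, \tag{32}
$$

where the $\mathsf e_l$ are i.i.d. standard exponentials.

By Lemma 5, at any level $x_0$ with $x_0^2=x_*^2-C$ we have $Q(x_0)=O_p(1)$. With probability tending to one there is no irregular index at that level, and hence none at any higher level.

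**Step 2: Each $\mathcal R_d$ is nearly attained.** For $d=0$ use Lemma 4. Fix $d\ge1$ and a small $\epsilon$, and take $u^2=z_{(d+1)}^2+\epsilon$. This value is a candidate with probability tending to one. Outside an event whose limiting probability vanishes with $\epsilon$, we have $z_{(d)}^2>u^2+\epsilon$.

Consider the minimizer with $k=r$ at this $u$, and take $\tilde b_i,\xi_i$ from Lemma 3. In each unit, let $A$ consist of $S$ and that unit's indices among the top $d$. Define $\Delta$, supported on $A$, by

$$
\hat\Sigma_{AA}\Delta_A=(z+\xi-u\,\mathrm{sgn}\,z)_A .
$$

Let $\Delta^0$ be as in Lemma 6 with $x=u$. Then $\|\Delta^0\|=O_p(1/u)$. By (10) and Lemma 3, $\|\Delta-\Delta^0\|=o_p(1/u)$.

So each $\Delta_j$ with $j\in A\setminus S$ has the sign of $z_j$ and size below $2u$, and the true coefficients stay above $2\gamma u$ in size. Outside $A$, the score at $\tilde b+\Delta$ has size at most $u-1+o_p(1)$ for neighbors of $A\setminus S$. For the other indices it has size at most $z_{(d+1)}+o_p(1/u)<u$.

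Thus $\tilde b+\Delta$ is stationary, and by Lemma 4 it is the fitted slope. The fit is retained and has exactly $d$ false inclusions. Comparing its objective with that of the correct least-squares fit gives

$$
\mathrm{RSS}_0-\mathrm{RSS}-\alpha d\ \ge\ 2u\sum_i\|\Delta_{i,A\setminus S}\|_1-\alpha d\ \ge\ \mathcal R_d-Cd\epsilon-o_p(1). \tag{33}
$$

If $a\le2$, the walk in (32) has nonnegative drift and becomes positive almost surely. Then (33) shows that the probability of correct selection tends to $0=\pi(a)$.

**Step 3: The selected fit nearly maximizes $\mathcal R_d$.** Let $a>2$. By Theorem 1 and its proof, $\hat k=r$ and $D^-=0$ with probability tending to one, and $\hat D=O_p(1)$. By (24), (27) and (14), the selected threshold satisfies $u^2\ge x_*^2-O_p(1)$. By Step 1, $Q(u)=O_p(1)$, and with probability tending to one $Q^{irr}(x)=0$ for all $x\ge u$.

Apply Lemma 6(i) again, with an arbitrarily small $\epsilon$, and sum over the units:

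$$
\mathrm{RSS}_0-\mathrm{RSS}\le\Upsilon(x)+\epsilon\{Q(u)+\hat D\},\qquad n(x_\epsilon)\le\hat D+\epsilon\{Q(u)+\hat D\}.
$$

When the last term is below one, $x_\epsilon\ge z_{(\hat D+1)}$. Then $\Upsilon(x)\le\Upsilon(z_{(\hat D+1)})+C\epsilon Q(u)$. Letting $\epsilon\to0$ gives

$$
\mathrm{RSS}_0-\mathrm{RSS}-\alpha\hat D\le\mathcal R_{\hat D}+o_p(1).
$$

Together with (33), this shows that $\mathcal R_{\hat D}\ge\mathcal R_d-o_p(1)$ for every fixed $d$. The walk in (32) has an almost surely unique maximizer $D^*$, and $\hat D$ is tight. Hence $\hat D\Rightarrow D^*$.

**Step 4: The law of $D^*$.** Let $\mathsf N_d$ count the partial sums $\mathsf e_1+\dots+\mathsf e_l$, $l\ge1$, that lie below $ad/2$. Its increments are i.i.d. Poisson with mean $a/2$.

We have $D^*=0$ exactly when $\mathsf N_d\ge d$ for all $d\ge1$. This is the survival event of a Galton–Watson process with that offspring law, so its probability is $\pi(a)$.

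For $d\ge1$, split the walk at $d$ and reverse its first $d$ steps. This gives

$$
P(D^*=d)=\pi(a)\,P(\mathsf N_l<l\text{ for }l=1,\dots,d).
$$

The ballot theorem for sums of i.i.d. nonnegative integers (Takács, 1967) states that the last event has conditional probability $(1-\mathsf N_d/d)_+$ given $\mathsf N_d$. Taking expectations yields (4). ∎
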